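# Random limits of discrete quasistatic evolutions of critical points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almi, Fornasier, Klemenc and Scagliotti construct balanced quasistatic evolutions by alternating a load step of length $\delta$ with a full relaxation of the frozen energy. They relax by gradient flow, minimizing movements or BDF2, and obtain convergence along a subsequence as $\delta\to0$. We ask whether the subsequence is needed for generic smooth energies on $\mathbb R^d$, quadratic outside a ball, when the initial state is a nondegenerate local minimizer. For the gradient flow it is not. For the two discrete rules it is, for every admissible inner step and every $d\ge2$. For each $k$ we construct open sets of energies on which the evolutions with $\delta=1/n$ have at least $k$ well separated limits, approached with almost prescribed frequencies. What survives, for a residual set of energies, is convergence in law with respect to natural density in $n$. The limit is a Markov jump process whose transition probabilities are densities of basins of attraction at the folds.

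## 1. Introduction

A quasistatic evolution driven by an energy $E_t$, $t\in[0,1]$, moves along a branch of equilibria and jumps when the branch ends. Almi, Fornasier, Klemenc and Scagliotti [4] approximate such evolutions by the piecewise constant curves given by
$$\eta^\delta(0)=x_0,\qquad \eta^\delta(i\delta)=\bar\omega_{i\delta}\big(\eta^\delta((i-1)\delta)\big)\quad\text{for }0<i\delta<1. \tag{1.1}$$
The transition rule $\bar\omega_t$ sends a state to the equilibrium of $E_t$ reached from it by the gradient flow (GF), the minimizing movement scheme (MMS), or the second order backward differentiation formula (BDF2). The last two use a fixed inner step $\tau\le1/L$, where $L$ is a Lipschitz constant of the slope. The main theorem of [4] gives, for each rule, a subsequence converging to an evolution with an exact energy balance.

A simulation cannot select a subsequence. One would therefore like the whole family to converge, at least for generic smooth energies, as it does for vanishing viscosity under the hypotheses of [18]. We show that this improvement holds for GF and fails for MMS and BDF2, and we identify the statement that replaces it.

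The reason is the following. Call a nondegenerate local minimizer a *well*. Generically a branch of wells ends at a fold $(t_*,x_*)$. Exactly one gradient flow trajectory leaves the fold, in a direction $e$. For a discrete scheme, a whole circle $\mathbb T=\mathbb R/\mathbb Z$ of orbits leaves it, and these orbits may end in different wells. If the first grid time after $t_*$ is $t_*+\theta\delta$, then (1.1) selects the orbit with phase
$$-\frac{\pi/2+\arccos\sqrt\theta}{\tau\sqrt{ab\,\theta\delta}}+c\log\delta+c'\theta+c''+o(1)\pmod 1, \tag{1.2}$$
where $a,b>0$ are the coefficients of the fold. We prove that these phases equidistribute, and that generically they do so independently at different folds.

An *itinerary* is a curve that follows branches of wells and jumps to another well whenever its branch ends at a fold. We say that $\eta^\delta$ *follows* it if the two curves agree at all grid times.

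**Theorem 1 (simplified).** *Fix a rule and $\tau\le 1/L$. For a residual set of smooth energies that are quadratic outside a ball and have Hessian norm less than $L$, the following holds. At each fold ending a branch of wells, the limits*
$$p(x)=\lim_{r\downarrow0}\frac1r\,\big|\{\rho\in(0,r):\ \bar\omega_{t_*}(x_*+\rho e)=x\}\big| \tag{1.3}$$
*define a probability on the wells $x$ of $E_{t_*}$. If $x_0$ is a well, the set of $n$ for which $\eta^{1/n}$ follows a given itinerary has a natural density, equal to the product of the probabilities of its jumps. For GF, the whole family $\eta^\delta$ converges on an open dense set of energies.*

The next result shows that for the discrete rules this law can be far from deterministic.

**Theorem 2 (simplified).** *Let $d,k\ge2$. There are a smooth energy $E^0$ and $c_*>0$ with the following property. For MMS or BDF2 and any $\tau\le1/L$, every neighborhood of $E^0$ contains a nonempty open set of energies which satisfy all the assumptions of [4] and for which, starting from a suitable well,*

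- *the GF evolutions converge as $\delta\to0$;*
- *for the chosen discrete rule and every $x\in\mathbb R^d$, the inequality $|\eta^{1/n}(1)-x|\ge c_*/3$ holds on a set of $n$ of lower density greater than $1-2/k$.*

The complete version prescribes the frequencies of $k$ limits up to any error. It also shows that no sequence $\delta_n\to0$ chosen in advance gives convergence throughout the open set.

The open sets depend on $\tau$. For a fixed generic energy, the three rules have the same limit once $\tau<\tau_0(E)$ (Appendix A). By Theorem 2, no bound on the derivatives of $E$ gives a positive lower bound for $\tau_0(E)$.

### 1.1. Related work

Zanini [18] proved convergence of the full vanishing viscosity family when the degenerate critical points are folds and the trajectories leaving them end in wells. Her limit is the GF itinerary of Theorem 1. Genericity of the transversality conditions is studied in [2]. Under weaker hypotheses, the results of Agostiniani and Rossi [1], Scilla and Solombrino [15], and recently Agostiniani, Rossi and Savaré [3] give subsequential limits. The decoupled scheme originates in [5]. We know of no earlier limit law, or open set of divergent energies, for (1.1).

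The phase of a passage through a saddle-node of a map is classical. It appears in the work of Newhouse, Palis and Takens [14], in the transition maps of Díaz, Rocha and Viana [8], and as the Lavaurs phase in complex dynamics [9]. Our use of a Fatou coordinate comes from that theory. It is also well known that discretization can split a connecting orbit [10].

The closest precedent is the *indeterminate saddle-node bifurcation* of Thompson and Soliman [17]. Breban, Nusse and Ott [6] studied it, by scaling arguments and numerics, for maps with fractal basin boundaries whose parameter drifts at every iteration. They found that the final attractor depends sensitively on the drift rate. Deterministic capture probabilities also arise in separatrix crossing [13]. The new points here are the phase formula (1.2) for the decoupled scheme, the joint limit law over all jumps, and robust examples among energy-decreasing schemes with arbitrarily small step.

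### 1.2. Plan of the paper

Section 2 fixes the setting. Section 3 analyzes one passage through a fold. Section 4 proves equidistribution, genericity and Theorem 1. Section 5 constructs the examples of Theorem 2. Appendix A treats small $\tau$ for a fixed energy.

## 2. General notations and assumptions

We fix $d\ge1$, $L>1$ and $\tau\in(0,1/L]$. Lebesgue measure is denoted by $|\cdot|$.

**Assumption 1.** $E\in C^\infty([0,1]\times\mathbb R^d)$, $E_t(x)=|x|^2/2$ for $|x|\ge1$, and $\sup\|\nabla^2E\|<L$.

These energies form a separable Baire space $\mathscr E$ in the $C^\infty$ topology.

A *fold* is a pair $(t_*,x_*)$ with $0<t_*<1$ and $\nabla E_{t_*}(x_*)=0$, such that the kernel of the Hessian is spanned by a unit vector $e$ and
$$a:=-\partial_t\nabla E_{t_*}(x_*)\cdot e\ne0,\qquad b:=-\tfrac12D^3E_{t_*}(x_*)[e,e,e]\neq0 .$$
It is *terminal* if the Hessian is nonnegative and $ab>0$. We then orient $e$ so that $a,b>0$. By the implicit function theorem, exactly one branch of wells $\xi(t)$ ends at a terminal fold. With $\xi(t_*)=x_*$, the map $r\mapsto\xi(t_*-r^2)$ is smooth for small $r\ge0$, and
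$$\xi(t_*-r^2)=x_*-\sqrt{a/b}\;r\,e+O(r^2). \tag{2.1}$$

**Assumption 2.** The degenerate critical points of $E$ are finitely many folds, occurring at distinct times.

We call such energies *regular*. It is a classical consequence of Thom's transversality theorem that they form an open dense set $\mathscr E_{\rm reg}\subset\mathscr E$; see [7] and also [2]. On this set the number of folds is locally constant, and folds and wells depend continuously on $E$.

*Remark 1.* Regular energies satisfy Assumptions 1–8 and 6′ of [4]. Each $E_t$ has finitely many critical points, so the quotient used there is trivial. Near a critical point $x$ one has $|E_t(x')-E_t(x)|\le C|x'-x|\,|\nabla E_t(x')|$, as is seen on the normal forms $\sum\pm y_i^2$ and $y_1^3+\sum_{i>1}\pm y_i^2$. The other conditions are immediate. Hence the subsequential limits found below for regular energies are balanced evolutions in the sense of [4].

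Each rule iterates a map $\Phi_t$ on a phase space $\mathbb R^m$, with an embedding $\iota$ of the states and a Lyapunov function $H_t$.

- **GF:** $\Phi_t$ is the time-$\tau$ map of $\dot x=-\nabla E_t(x)$, $\iota x=x$, and $H_t=E_t$.
- **MMS:** $\Phi_t=(I+\tau\nabla E_t)^{-1}$, $\iota x=x$, and $H_t=E_t$.
- **BDF2:** $\Phi_t(u,v)=(v,w)$, where $3w-4v+u=-2\tau\nabla E_t(w)$. Here $\iota x=(x,x)$ and $H_t(u,v)=E_t(v)+\frac1{4\tau}|v-u|^2$.

The last two are the Euler–Lagrange equations of the minimum problems in [4], which are strongly convex under Assumption 1. The *position* of a point of $\mathbb R^m$ is its last $\mathbb R^d$-component.

**Lemma 2.1.** *Under Assumption 1, the following holds for each rule.*

1. *$\Phi_t$ is a smooth diffeomorphism, whose fixed points are the $\iota x$ with $\nabla E_t(x)=0$. The function $H_t$ is nonincreasing along orbits, and constant only along stationary ones. If $E_t$ has finitely many critical points, every forward orbit converges.*
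2. *Wells give hyperbolic sinks. Any other nondegenerate critical point attracts a Lebesgue null set. At a terminal fold, $1$ is a simple multiplier with eigenvector $\iota e$, and the other multipliers lie inside the unit circle.*

*Proof.* Invertibility follows from $\tau\|\nabla^2E\|<1$. For BDF2, $w$ minimizes $E_t(y)+\frac1\tau|y-v|^2-\frac1{4\tau}|y-u|^2$. Compare with $y=v$ and use $|w-u|^2\le2|w-v|^2+2|v-u|^2$ to get
$$H_t(v,w)\le H_t(u,v)-\tfrac1{4\tau}|w-v|^2 .$$
The corresponding estimates for GF and MMS are standard. Thus orbits are bounded, their increments vanish, and their cluster points are fixed points. This proves (1).

A Hessian eigenvalue $\lambda$ gives the multipliers $e^{-\tau\lambda}$, $(1+\tau\lambda)^{-1}$ and $(2\pm\sqrt{1-2\tau\lambda})^{-1}$, respectively. Since $|\tau\lambda|<1$, (2) follows from these formulas and the stable manifold theorem. ∎

For regular energies we therefore have $\iota\,\bar\omega_t(x)=\lim_j\Phi_t^j(\iota x)$. We often use the *stability of sinks*: if an orbit converges to a hyperbolic sink, then after a small change of the initial point, of $t$ and of $E$, it converges to the continuation of that sink.

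**Definition 1.** An *itinerary* from a well $x_0$ of $E_0$ is a left-continuous curve $u\colon[0,1]\to\mathbb R^d$, with $u(0)=x_0$ and jump times $0<t_1<\dots<t_N<1$, $N\ge0$, such that:

- away from the $t_j$, the curve is continuous and $u(t)$ is a well of $E_t$;
- each $(t_j,u(t_j))$ is a terminal fold, and $u(t_j+)$ exists and is a well of $E_{t_j}$.

We say that $\eta^\delta$ *follows* $u$ if $\eta^\delta(i\delta)=u(i\delta)$ whenever $0\le i\delta<1$.

If $\eta^{\delta_n}$ follows $u$ and $\delta_n\to0$, then $\eta^{\delta_n}\to u$ pointwise on $[0,1]$, by left continuity. For a regular energy, a branch of wells either reaches $t=1$ or ends at a terminal fold [18, Section 3]. So the itineraries from $x_0$ form a finite tree.

## 3. Discrete quasistatic evolutions: passage through a fold

In this section $E$ satisfies Assumption 1 and $(t_*,x_*)$ is a terminal fold. We put $z_*=\iota x_*$ and $s=t-t_*$.

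We use the reduction theorem, which combines the center manifold with the strong stable foliation [16, Chapter 5].

> Consider a smooth family of diffeomorphisms with finitely many parameters. Suppose that at parameter $0$ the point $z_*$ is fixed, has the simple multiplier $1$, and has all other multipliers inside the unit circle. Then there are local coordinates $(y,\zeta)\in\mathbb R\times\mathbb R^{m-1}$, of any prescribed finite smoothness jointly in the point and the parameters, in which the maps read $(y,\zeta)\mapsto(f(y),G(y,\zeta))$ with $|G(y,\zeta)|\le\varrho|\zeta|$ for some $\varrho<1$.

Apply this to $\Phi_{t_*+s}$, with $C^6$ coordinates centered at $z_*$ and normalized by $dy(\iota e)=1$. Write $f_s(y)=y+v(s,y)$.

At $z_*$, the differential $dy$ is the left eigenvector $\ell$ for the multiplier $1$. It is $\ell(z)=e\cdot z$ for GF and MMS, and $\ell(u,u')=e\cdot(3u'-u)/2$ for BDF2. Differentiating the conjugacy gives
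$$v_s(0,0)=\ell(\partial_t\Phi),\qquad v_{yy}(0,0)=\ell(D^2\Phi[\iota e,\iota e]).$$
Moreover $\ell(\Phi_tz)-\ell(z)$ equals $-\tau\,e\cdot\nabla E_t$, evaluated at the new position or, for GF, averaged along the trajectory. The function $e\cdot\nabla E_{t_*}$ and its gradient vanish at $x_*$. Hence
$$v(s,y)=\alpha s+\beta y^2+c_1sy+c_2y^3+O(s^2+y^4),\qquad\alpha=\tau a,\quad\beta=\tau b. \tag{3.1}$$

We fix a small $\bar y>0$ and work with $|y|\le2\bar y$ and small $|s|,|\zeta|$. There $v_{yy}>0$ and $|v_y|\le\frac12$. For $s\ge0$ we also have $v\asymp s+y^2$ and $v_y^2\le Cv$.

### 3.1. The exit curve

For $s\ge0$, with $y>0$ if $s=0$, set
$$A_s(y)=\int_{\bar y}^y\frac{dy'}{v(s,y')}+\frac12\log v(s,y).$$
This function counts iterations. Indeed, for $\vartheta\in[0,1]$ we have $v(s,y+\vartheta v)=v\,(1+\vartheta v_y+O(v))$. In one step the integral therefore increases by $1-v_y/2+O(v)$, and the logarithmic term by $v_y/2+O(v)$. The values of $v$ are the increments of the orbit. Summing along an orbit $(y_j)$ of $f_s$ in $[-\bar y,\bar y]$ thus gives
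$$|A_s(y_j)-A_s(y_0)-j|\le C\,(y_j-y_0). \tag{3.2}$$

**Lemma 3.1.** *There is a $C^1$ function $F$ on $(0,\bar y]$ such that*
$$F\circ f_0=F+1,\qquad|F(y)-A_0(y)|\le Cy,\qquad F'(y)=\frac{e^{O(y)}}{\beta y^2}.$$

*Proof.* The backward iterates $y_{-j}$ of $y$ decrease to $0$. By (3.2), $F(y):=\lim_j(A_0(y_{-j})+j)$ exists and has the first two properties.

From $A_0'=(1+v_y/2)/v$ and the expansion above, $(A_0\circ f_0)'/A_0'=e^{O(v)}$. Since $\sum_{j>J}v(0,y_{-j})=y_{-J}$, the derivatives $(A_0\circ f_0^{-j})'$ converge locally uniformly, with limit $A_0'e^{O(y)}$. ∎

**Lemma 3.2.** *There is a $C^1$ curve $\gamma\colon\mathbb R\to\mathbb R^m$, unique up to translation of its parameter, such that $\gamma(\sigma+1)=\Phi_{t_*}(\gamma(\sigma))$ and*
$$\gamma(\sigma)\to z_*,\qquad\sigma^2\gamma'(\sigma)\to\iota e/\beta\qquad\text{as }\sigma\to-\infty. \tag{3.3}$$

*Proof.* For $\sigma\le F(\bar y)$, let $\gamma(\sigma)$ have coordinates $(F^{-1}(\sigma),0)$, and extend by the functional equation. Since $F(y)\sim-1/(\beta y)$, Lemma 3.1 gives (3.3).

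Let $\tilde\gamma$ be another such curve. A nonstationary backward orbit that stays in the chart and tends to $z_*$ has $\zeta=0$ and $y>0$. Hence $\tilde\gamma=\gamma\circ h$ near $-\infty$, where $h=F\circ y\circ\tilde\gamma$ is $C^1$ and $h(\sigma+1)=h(\sigma)+1$. By (3.3), $h'\to1$ at $-\infty$. As $h'$ is periodic, $h'\equiv1$. ∎

**Definition 2.** We call $\gamma$ the *exit curve*. For a well $x$ of $E_{t_*}$, put
$$S(x)=\{\sigma\in\mathbb T:\ \gamma(\sigma+j)\to\iota x\ \text{ as }j\to\infty\},\qquad p(x)=|S(x)|.$$
The fold is *complete* if $\sum_xp(x)=1$.

The sets $S(x)$ are open and pairwise disjoint. For GF, $\gamma$ traces the unique trajectory leaving $x_*$ [18, Lemma 2.5], so each $S(x)$ is empty or equal to $\mathbb T$.

**Lemma 3.3.** *If the fold and the well $x$ are continued to nearby energies, then $p(x)$ is lower semicontinuous in $E\in\mathscr E$.*

*Proof.* First consider a smooth family $E^\lambda$ through $E$ at $\lambda=0$. Apply the reduction theorem with parameters $\lambda$ and $s=t-t_*(\lambda)$. At $s=0$ the continued fold is a fixed point with multiplier $1$, so $\zeta=v=v_y=0$ there. Translate and rescale $y$ to restore our normalization.

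The preceding estimates are then uniform in $\lambda$, and the limit defining $F$ is locally uniform in $(\lambda,y)$. Thus $\gamma^\lambda(\sigma)$ is jointly continuous. By the stability of sinks, each compact subset of $S(x)$ stays in the corresponding set for small $\lambda$. This proves lower semicontinuity along the family.

Every sequence converging to $E$ has a subsequence lying on such a family (the special curve lemma of [11]). Indeed, arrange that $\|E^{(j)}-E\|_{C^j}\le2^{-j^2}$, and take
$$E^\lambda=E+\sum_j\chi(2^j\lambda)(E^{(j)}-E),$$
where $\chi\in C_c^\infty(3/4,3/2)$ and $\chi(1)=1$. ∎

### 3.2. The phase of a transition

For $\theta\in(0,1]$, put $g(\theta)=\theta^{-1/2}\big(\frac\pi2+\arccos\sqrt\theta\big)$.

**Proposition 3.4.** *Suppose Assumptions 1 and 2 hold.*

1. *If $t'<t''\le t_*$ are close enough to $t_*$, then $\bar\omega_{t''}(\xi(t'))=\xi(t'')$.*
2. *There are constants $c,c',c''$ for which the function*
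$$\phi(\delta,\theta)=-\frac{g(\theta)}{\tau\sqrt{ab\,\delta}}+c\log\delta+c'\theta+c''$$
*has the following property. Let $x$ be a well of $E_{t_*}$, with continuation $x(t)$, and let $K\subset S(x)$ be compact. For all small $\delta$ and all $\theta\in(0,1]$ with $\phi(\delta,\theta)\in K$ modulo $1$,*
$$\bar\omega_{t_*+\theta\delta}\big(\xi(t_*-(1-\theta)\delta)\big)=x(t_*+\theta\delta).$$

*Proof.* Let $Y(s,r)$ be the $y$-coordinate, at parameter $s$, of $\iota\xi(t_*-r^2)$. By (2.1), $Y(0,0)=0$ and $Y_r(0,0)=-\sqrt{\alpha/\beta}$.

**Step 1: Before the fold.** Let $s=t''-t_*$. The fixed point $\iota\xi(t'')$ has coordinates $(y'',0)$ with $v(s,y'')=0$. Its multipliers have modulus at most $1$, so $v_y(s,y'')\le0$. By strict convexity, $v(s,\cdot)>0$ to the left of $y''$.

Since $Y_r<0$, the orbit of $\iota\xi(t')$ starts to the left of $y''$. The map $f_s$ is increasing, so the $y$-coordinates increase to $y''$, while $\zeta\to0$. This proves (1).

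**Step 2: The initial value of $A_s$.** Let $s=\theta\delta$ and $y_0=Y(s,\sqrt{(1-\theta)\delta})$. All error terms below are uniform in $\theta$. By Taylor's formula,
$$y_0=y^\circ+\delta\,l(\theta)+O(\delta^{3/2}),\qquad y^\circ=-\sqrt{\alpha(1-\theta)\delta/\beta},$$
with $l$ affine. Put $Q=\alpha s+\beta y^2$. Between $y^\circ$ and $y_0$, both $Q$ and $v$ equal $\alpha\delta(1+O(\sqrt\delta))$. By (3.1),
$$\frac1v=\frac1Q-\frac{c_1sy+c_2y^3}{Q^2}+B(s,y),$$
where $B$ is bounded, and continuous away from $(0,0)$. We integrate the three terms over $[y_0,\bar y]$.

The first term gives
$$\int_{y^\circ}^\infty\frac{dy}Q-\int_{\bar y}^\infty\frac{dy}Q-\int_{y^\circ}^{y_0}\frac{dy}Q=\frac{g(\theta)}{\sqrt{\alpha\beta\delta}}-\frac1{\beta\bar y}-\frac{l(\theta)}\alpha+o(1).$$
The second has a primitive of the form $c_3\log Q+c_4s/Q$. This tends to a constant at $\bar y$, and equals $c_3\log(\alpha\delta)+c_4\theta/\alpha+o(1)$ at $y_0$. The integral of $B$ tends to $\int_0^{\bar y}B(0,y)\,dy$.

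Finally, $\log v(s,y_0)=\log(\alpha\delta)+o(1)$. For suitable $c,c',c''$ we conclude that
$$A_s(y_0)=\phi(\delta,\theta)+o(1). \tag{3.4}$$

**Step 3: After the fold.** Suppose (2) fails along a sequence with $\delta\to0$. We may assume that $\phi(\delta,\theta)\to\sigma\in K$ in $\mathbb T$. Fix a small $r>0$, and let $j$ be the first index with $y_j\ge r$.

Then $j\to\infty$, so $\zeta_j\to0$. Along a subsequence, $y_j\to\hat y\in[r,f_0(r)]$. Thus the $j$-th point of the orbit tends to $\gamma(F(\hat y))$.

We have $A_s\to A_0$ locally uniformly on $(0,\bar y]$. By (3.2), (3.4) and Lemma 3.1, $F(\hat y)$ is within $Cr$ of $\sigma$ in $\mathbb T$. If $r$ was chosen small enough, then $F(\hat y)\in S(x)$. The stability of sinks now gives a contradiction. ∎

**Corollary 3.5.** *Under Assumptions 1 and 2, formula (1.3) holds at every complete fold.*

*Proof.* Let $y(\rho)$ be the $y$-coordinate of $\iota(x_*+\rho e)$ at $s=0$, and let $K\subset S(x)$ be compact. Step 3, with $s=0$, shows that $\bar\omega_{t_*}(x_*+\rho e)=x$ whenever $\rho>0$ is small and $F(y(\rho))\in K$ modulo $1$.

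The derivative of $F(y(\rho))$ is $e^{O(\rho)}/(\beta\rho^2)$. It is therefore constant up to a factor $e^{O(\rho)}$ on each interval over which $F(y(\rho))$ increases by $1$. Hence the lower limit in (1.3) is at least $|K|$, and so at least $p(x)$. Since $\sum_xp(x)=1$, all the limits exist and equal $p(x)$. ∎

For an itinerary $u$, let $\phi_j$ be the phase function at its $j$-th fold. Put $S_j=S(u(t_j+))$ and define its *weight* by
$$P(u)=\prod_{j=1}^N|S_j| .$$

**Corollary 3.6.** *Suppose Assumptions 1 and 2 hold, and let $K_j\subset S_j$ be compact. Put $\theta_j=1-\{t_j/\delta\}$, where $\{\cdot\}$ is the fractional part. For all small $\delta$, if $\phi_j(\delta,\theta_j)\in K_j$ modulo $1$ for every $j$, then $\eta^\delta$ follows $u$.*

*Proof.* Along a compact branch of wells, the stability of sinks provides balls of uniform radius inside the basins. So small load steps stay on the branch. Proposition 3.4(1) covers the remaining steps up to the last grid time $t_j-(1-\theta_j)\delta\le t_j$. Proposition 3.4(2) covers the next step. ∎

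*Remark 2.* The proof also applies to nonuniform grids of mesh at most $2\delta$, provided the step across $t_j$ is $[t_j-(1-\theta_j)\delta,\ t_j+\theta_j\delta]$ for some $\theta_j\in(0,1]$.

## 4. Characterizing the limit with jump probabilities

### 4.1. Equidistribution of the phases

From now on $\delta=1/n$ and $\theta_j(n)=1-\{nt_j\}$. The phases change irregularly from one $n$ to the next. We control them along arithmetic progressions on which all the $\theta_j$ move slowly.

**Lemma 4.1.** *Suppose that $N=1$, or that $1,t_1,\dots,t_N$ are linearly independent over $\mathbb Q$. Then $\big(\phi_j(1/n,\theta_j(n))\big)_{j\le N}$ is uniformly distributed in $\mathbb T^N$.*

*Proof.* We use Weyl's criterion; see [12] for this and the other classical facts below. Take a nonzero integer combination of the phases, and discard the indices with zero coefficient. The combination has the form
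$$\psi(n)=\sqrt n\,G(\theta(n))+c\log n+l(\theta(n)),\qquad G(\theta)=\sum_j\lambda_jg(\theta_j),$$
with $l$ affine and all $\lambda_j\ne0$. We must show that
$$\Sigma_X:=\frac1X\sum_{n\le X}e^{2\pi i\psi(n)}\to0 .$$

If $N=1$ and $t_1$ is rational, then $\theta_1(n)$ is periodic. On each residue class, $\psi(n)=\lambda\sqrt n+c\log n+\text{const}$ with $\lambda\neq0$, and Fejér's theorem applies.

In the remaining cases, the points $z_n=(n/X,\theta(n))$, $n\le X$, equidistribute in $\Omega=(0,1)^{N+1}$ as $X\to\infty$. Put $\Psi(\rho,\theta)=\sqrt\rho\,G(\theta)$. Then
$$\psi(n)=\sqrt X\,\Psi(z_n)+c\log X+R(z_n),$$
with $R$ continuous on $\Omega$. Set $r=N+1$.

**Step 1: Choice of a progression.** Dirichlet's theorem gives $1\le q_0\le X^{N/r}$ and $\mathbf p\in\mathbb Z^N$ such that the nonzero vector $(q_0/X,\ \mathbf p-q_0\mathbf t)$ has length $O(X^{-1/r})$, where $\mathbf t=(t_j)_j$. Choose a positive integer multiple $w_X$ of it with $X^{1/(2r)}|w_X|\to1$. Its first component is $q/X$, for an integer $q=o(X)$.

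It suffices to prove $\Sigma_X\to0$ along sequences for which $X^{1/(2r)}w_X$ tends to a unit vector $w=(w_0,\dots,w_N)$.

Fix $J\in\mathbb N$. If $z_n$ lies in a fixed compact subset of $\Omega$ and $X$ is large, then $z_{n+hq}=z_n+hw_X$ for $1\le h\le J$. Taylor's formula gives, uniformly in such $n$ and $h$,
$$\psi(n+hq)=P_n(h)+\frac{\partial_w^r\Psi(z_n)}{r!}\,h^r+o(1),$$
where $P_n$ is a real polynomial of degree less than $r$.

**Step 2: Reduction to Weyl sums.** Define
$$W_J(\lambda)=\sup_{\deg P<r}\Big|\frac1J\sum_{h=1}^Je^{2\pi i(\lambda h^r+P(h))}\Big| .$$
This function is continuous and at most $1$. For irrational $\lambda$ it tends to $0$ as $J\to\infty$, by van der Corput's inequality and induction on $r$.

Shifting the summation range by $hq$ changes $\Sigma_X$ by $o(1)$. Averaging over $h\le J$ and exhausting $\Omega$ by compact boxes, we obtain
$$\limsup|\Sigma_X|\le\int_\Omega W_J\big(\partial_w^r\Psi(z)/r!\big)\,dz. \tag{4.1}$$

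**Step 3: The leading coefficient is almost everywhere irrational.** We claim that $\partial_w^{r+1}\Psi\not\equiv0$.

If $w_0\ne0$, this derivative is a combination of the powers $\rho^{1/2-i}$, $0\le i\le r+1$, with coefficients depending on $\theta$. The last coefficient is a nonzero multiple of $G\not\equiv0$.

If $w_0=0$, it equals $\sqrt\rho\sum_j\lambda_jw_j^{r+1}g^{(r+1)}(\theta_j)$. This does not vanish identically, because the variables are separated and $g$ is not a polynomial.

Thus $\partial_w^r\Psi$ is a nonconstant analytic function, and it is irrational almost everywhere. Let $J\to\infty$ in (4.1) and use dominated convergence. ∎

**Proposition 4.2.** *Suppose Assumptions 1 and 2 hold, and let $u$ be an itinerary whose jump times are as in Lemma 4.1. Then $\{n:\eta^{1/n}\text{ follows }u\}$ has lower density at least $P(u)$.*

*Proof.* Apply Corollary 3.6 and Lemma 4.1, with each $K_j$ a finite union of closed intervals. Then let $|K_j|\uparrow|S_j|$. ∎

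### 4.2. Generic folds are complete

**Lemma 4.3.** *For each rule, the regular energies whose terminal folds are all complete form a dense $G_\delta$ subset of $\mathscr E$. For GF this set is open.*

*Proof.* By Lemma 3.3, the minimum of $\sum_xp(x)$ over the terminal folds is lower semicontinuous on $\mathscr E_{\rm reg}$; we give it the value $1$ if there are no such folds. The set where it equals $1$ is therefore a $G_\delta$. For GF the minimum takes only the values $0$ and $1$, so the set is open.

For density we use perturbations localized in time. It then suffices to treat one fold of a regular energy. Write $W=E_{t_*}$.

**Step 1: Reduction to a submersion.** Choose $\varepsilon>0$ so that $W$ has no critical value in $[W(x_*)-\varepsilon,W(x_*))$. By Lemma 2.1, every orbit on $\gamma$ enters the open, forward invariant set
$$D=\{H_{t_*}<W(x_*)-\varepsilon\}.$$
By compactness, $\gamma(I)\subset D$ for some closed interval $I$ of length $1$. The set $Z\subset D$ of points whose orbits do not converge to a well is null.

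Let $B$ be a small ball around $x_*$, containing no other critical point, on which $W>W(x_*)-\varepsilon$. Consider
$$E^\lambda_t=E_t+\chi(t)\sum_i\lambda_i\psi_i,\qquad\psi_i\in C_c^\infty(B\setminus\{x_*\}),$$
where $\chi(t_*)=1$ and $\chi$ has small support. For small $\lambda$ the critical set is unchanged. So is $\Phi_{t_*}$, both near $z_*$ and on $D$. In particular, $\gamma^\lambda(\sigma)=(\Phi_{t_*}^\lambda)^j\gamma(\sigma-j)$ for $\sigma\in I$ and a fixed large $j$.

Suppose the $C^1$ map $(\sigma,\lambda)\mapsto\gamma^\lambda(\sigma)$ is a submersion along $I\times\{0\}$. Then, for $\lambda$ near $0$, the preimage of $Z$ is null. By Fubini's theorem the fold is complete for almost every small $\lambda$. By compactness of $I$, it remains to find finitely many $\psi_i$ that give a submersion at one given $\sigma$.

**Step 2: MMS and BDF2.** Let $u_j$ be the position of $\gamma(\sigma+j)$. By (3.3), $e\cdot(u_j-x_*)$ is positive and strictly increasing for very negative $j$. Only finitely many of the later terms lie near $x_*$. Hence, for a sufficiently negative $j$, the points $u_j$ and $u_{j+1}$ have disjoint neighborhoods in $B\setminus\{x_*\}$ that contain no other term.

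Choose functions supported in these neighborhoods and equal to the coordinate functions near $u_j$, respectively $u_{j+1}$. The derivative of $(u_j,u_{j+1})$ with respect to the resulting $2d$ parameters is block triangular. Its diagonal blocks are $-\tau(I+\tau\nabla^2W)^{-1}$ for MMS and $-2\tau(3I+2\tau\nabla^2W)^{-1}$ for BDF2, so it is invertible. The later steps are unperturbed diffeomorphisms. This gives the submersion.

**Step 3: GF.** Let $x(\cdot)$ be the trajectory with $x(0)=\gamma(\sigma)$. Suppose a nonzero covector annihilates $\gamma'(\sigma)$ and the variations produced by all admissible $\psi$. Transport it backward by the linearized flow, obtaining $\pi(r)\neq0$. Then $\pi(r)\cdot\dot x(r)=0$, and
$$\int_{-\infty}^0\pi(r)\cdot\nabla\psi(x(r))\,dr=0\quad\text{for all admissible }\psi.$$
Since $\pi$ is normal to the trajectory, a tubular neighborhood of a short arc in $B$ supports a $\psi$ with $\nabla\psi(x(r))=\chi_0(r)\pi(r)$, where $\chi_0\ge0$ is a nonzero bump function. This is a contradiction. ∎

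We denote by $\mathscr E_{\rm GF}$ the open dense set given by Lemma 4.3 for GF. It does not depend on $\tau$.

**Theorem 1 (complete).** *Fix one of the three rules and $\tau\in(0,1/L]$. There is a residual subset of $\mathscr E$, consisting of regular energies, on which the following holds for every well $x_0$ of $E_0$.*

1. *Every terminal fold is complete, and its probabilities are given by (1.3).*
2. *The weights of the itineraries from $x_0$ sum to $1$, and for each of them*
$$\lim_{X\to\infty}\frac1X\,\#\{n\le X:\ \eta^{1/n}\text{ follows }u\}=P(u).$$

*Moreover, for GF, every $E\in\mathscr E_{\rm GF}$ and every well $x_0$, there is one itinerary that $\eta^\delta$ follows for all small $\delta>0$.*

*Proof.* On $\mathscr E_{\rm reg}$ the fold times are locally continuous functions of $E$, and reparametrizing time moves them independently. So each rational relation between them and $1$ defines, locally, a closed nowhere dense set. Remove these sets from the set of Lemma 4.3. What remains is residual, and (1) follows from Corollary 3.5.

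Completeness gives $\sum_uP(u)=1$, by induction over the finite tree of itineraries. Distinct itineraries differ on an interval, so $\eta^{1/n}$ follows at most one of them when $n$ is large. The lower bounds of Proposition 4.2 sum to $1$, and therefore all the densities exist and equal $P(u)$.

For GF and $E\in\mathscr E_{\rm GF}$, one itinerary has $S_j=\mathbb T$ for all $j$. Apply Corollary 3.6 with $K_j=\mathbb T$. ∎

## 5. Examples of non-convergence

**Theorem 2 (complete).** *Let $d,k\ge2$. There are $E^0\in\mathscr E$ and $c_*>0$ with the following property. Choose MMS or BDF2, a step $\tau\in(0,1/L]$, positive numbers $p_1,\dots,p_k$ with sum $1$, and $0<\varepsilon<\min_ip_i$.*

*Then every neighborhood of $E^0$ contains a nonempty open set $\mathscr U\subset\mathscr E_{\rm GF}$ on which there are a well $x_0$ and itineraries $u_1,\dots,u_k$ from $x_0$, all obtained by continuation in $E$, such that:*

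1. *each $u_i$ has one jump, and $|u_i(1)-u_{i'}(1)|\ge c_*$ for $i\ne i'$;*
2. *for every $E\in\mathscr U$, the set $\{n:\eta^{1/n}\text{ follows }u_i\}$ has lower density greater than $p_i-\varepsilon$;*
3. *given any sequence $\delta_n\to0$, for a residual set of $E\in\mathscr U$ the curve $\eta^{\delta_n}$ follows each $u_i$ for infinitely many $n$.*

The simplified version is the case $p_i=1/k$, $\varepsilon=1/k^2$. Indeed, at most one $u_i(1)$ is at distance less than $c_*/2$ from a given point, and $(k-1)^2/k^2>1-2/k$.

The idea is to let the orbits leaving the fold run along a valley with a flat floor. Each of them places one iterate in a narrow strip, where it receives a lateral kick that depends on its phase. We first record a scalar estimate.

**Lemma 5.1.** *Let $|Q_j|\le\frac12$. Suppose that either*
$$(1+Q_j)D_j=D_{j-1}\ \text{ and }\ \tilde D_j:=D_j,$$
*or*
$$(3+2Q_j)D_j=4D_{j-1}-D_{j-2}\ \text{ and }\ \tilde D_j:=2D_j-D_{j-1}.$$
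*Then positivity of both $D_j$ and $\tilde D_j$ propagates forward. If $Q_j\ge0$, the $j$-th step multiplies $\max(|D|,|\tilde D|)$ by at most $3/(3+2Q_j)$.*

*Proof.* The first case is immediate. In the second,
$$\binom{D_j}{\tilde D_j}=\frac1{3+2Q_j}\begin{pmatrix}2&1\\1-2Q_j&2\end{pmatrix}\binom{D_{j-1}}{\tilde D_{j-1}} .$$
The matrix has nonnegative entries, and its row sums are at most $3$ when $Q_j\ge0$. ∎

*Proof of Theorem 2.* **Step 1: The model.** Write $x=(x_1,x_2,x')$, and let $U_t$ satisfy $U_t(0)=0$ and
$$U_t'(x_1)=-(t-\tfrac12+x_1^2)(4-x_1).$$
Fix smooth functions as follows:

- $\chi_1=1$ on $(-\infty,\frac12]$ and $\chi_1=0$ on $[1,\infty)$;
- $\chi_2=0$ on $(-\infty,3]$ and $\chi_2=1$ on $[\frac72,\infty)$;
- $\kappa$ is nondecreasing, $\kappa=0$ on $[0,\frac23]$, and $\kappa(1)=\frac12$.

For $\mu,\nu\ge0$, and with $h\in C_c^\infty(1,3)$ and $\tau'>0$ chosen below, set
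$$\begin{aligned}M_t(x)={}&U_t(x_1)+\tfrac12\chi_1(x_1)x_2^2+\tfrac12|x'|^2-\mu\,h(x_1)x_2\\&+(\nu+\kappa(t))\,\chi_2(x_1)\prod_{i=1}^k\Big(x_2-\tfrac ik\big(\tau'\mu+\kappa(t)\big)\Big)^2 .\end{aligned}$$
Let $M^0$ be the case $\mu=\nu=0$. It does not depend on $h$ or $\tau'$.

We now place the model in $\mathscr E$. Choose a time-independent radial $R\in\mathscr E$ that is constant on some ball $B_{7r}$. For instance, take radial derivative $\rho\chi_0(\rho)$, where $\chi_0$ increases from $0$ to $1$ within $(0,1)$ and $\rho\chi_0'<L-1$. Let $\Theta\in C_c^\infty(B_7)$ be radial and equal to $1$ on $B_6$. Choose $c_0>0$ with $c_0\sup\|\nabla^2(\Theta M^0)\|<\frac12$, and put
$$E_t(x)=R(x)+c_0r^2(\Theta M_t)(x/r),\qquad\tau'=c_0\tau,\qquad c_*=\frac r{3k}.$$
Let $E^0$ be the energy corresponding to $M^0$. It is independent of $\tau$, of the rule, and of the $p_i$.

For fixed $h$ and small $\mu,\nu$, the energy $E$ belongs to $\mathscr E$, it is as close to $E^0$ as we wish, and $\tau'\|\nabla^2(\Theta M)\|\le\frac12$. An orbit for $\Theta M$ with step $\tau'$ that stays in $B_6$ becomes, after multiplication by $r$, an orbit for $E$ with step $\tau$. All orbits used below stay in $B_6$, so we work with $\Theta M$.

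The branch of wells $(-\sqrt{1/2-t},0,0)$ ends at the terminal fold $(\frac12,0)$, with $a=b=4$. Neither the branch nor a neighborhood of the fold is affected by $\mu,\nu$. In Steps 2–4 we freeze $t=\frac12$.

**Step 2: The exit curve for $\mu=\nu=0$.** The energy is invariant under $(x_2,x')\mapsto-(x_2,x')$. By uniqueness in Lemma 3.2, this involution acts on $\gamma$ by a translation of the parameter, and hence trivially. So the position of $\gamma(\sigma)$ has the form $(X(\sigma),0,0)$.

Both $D_j=X'(\sigma+j)$ and $D_j=4-X(\sigma+j)$ satisfy a recurrence of Lemma 5.1. For very negative $j$, (3.3) gives $D_j>0$ and $D_{j-1}/D_j\to1$. Thus $D_j,\tilde D_j>0$ for all $j$. It follows that $X$ increases strictly from $0$ to a critical point in $(0,4]$, which must be $4$. It also follows that $D_j\ge D_{j-1}/2$.

Choose $\sigma_0$ with $X(\sigma_0)=1$. Then $X(\sigma_0+1)\le\frac52$. Choose disjoint compact intervals $I_i\subset(\sigma_0,\sigma_0+1)$ with $|I_i|>p_i-\varepsilon$. Finally, choose $h$ supported in $X((\sigma_0,\sigma_0+1))$, with $h=i/k$ near $X(I_i)$.

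**Step 3: The kick.** Fix a small $\mu>0$, keep $\nu=0$, and put $l_i=\tau'\mu\,i/k$. For $\sigma\in I_i$, set $y_j=0$ for $j<0$, and for $j\ge0$ set
$$y_j=l_i\quad\text{(MMS)},\qquad y_j=l_i(1-3^{-j-1})\quad\text{(BDF2)}.$$
The sequence $(X(\sigma+j),y_j,0)$ solves the scheme. Indeed, $h'$, $\chi_1'x_2^2$ and $\chi_1x_2$ vanish at all its points, so the first equation is unchanged. The second equation has the force $\mu i/k$ at $j=0$ and no force at other steps.

This sequence is therefore the orbit with phase $\sigma$ on the new exit curve. It converges to $P_i=(4,l_i,0)$, uniformly for $\sigma\in I_i$.

**Step 4: The wells.** For $\nu>0$, each $P_i$ is a well. On a small cube around $P_i$, independent of $\nu$, the energy is a sum of functions of single coordinates. As long as the new position lies in this cube, each coordinate of the displacement from $P_i$ satisfies a recurrence of Lemma 5.1 with $C^{-1}\nu\le Q_j\le\frac12$.

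The maps $\Phi$ fix $\iota P_i$ and are uniformly Lipschitz, so the new position lies in the cube whenever the current point is near $\iota P_i$. By the contraction in Lemma 5.1, the basin of $\iota P_i$ contains a neighborhood independent of small $\nu>0$.

For $\nu=0$, the orbits of Step 3 are inside this neighborhood after a fixed number of steps. By continuity the same holds for small $\nu>0$. Fixing such a $\nu$, we get $I_i\subset S(P_i)$, and hence $p(P_i)>p_i-\varepsilon$.

**Step 5: The open set.** For $t\in[\frac12,1]$, the well $P_i$ continues as $\big(4,\frac ik(\tau'\mu+\kappa(t)),0\big)$. After rescaling we have $k$ itineraries with one jump each, whose endpoints are at least $r/(2k)$ apart.

These itineraries persist under small perturbations of $E$. By Lemma 3.3 their weights remain greater than $p_i-\varepsilon$. Let $\mathscr U$ be the intersection of a small open neighborhood of $E$ with the open dense set $\mathscr E_{\rm GF}$. Then (1) holds. Item (2) follows from Proposition 4.2, which needs no arithmetic condition for a single jump.

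**Step 6: A prescribed sequence.** Fix $i$ and $n_0$. Consider the energies in $\mathscr U$ for which there is $n\ge n_0$ such that $\eta^{\delta_n}$ follows $u_i$ and the jump time $t_*$ is not a grid time. By the stability of sinks, they form an open set. We show that it is dense, and then (3) follows by intersecting over $i$ and $n_0$.

Given $E\in\mathscr U$, put $E_t^\lambda=E_{t+\lambda\chi(t)}$, where $\chi\in C_c^\infty(0,1)$ equals $1$ near $t_*$. The discrete evolution of $E^\lambda$ is that of $E$ on the grid $j\delta_n+\lambda\chi(j\delta_n)$. As $\lambda$ ranges over $[0,\delta_n]$, the offset $\theta$ of the step across $t_*$ takes every value in $(0,1)$.

The function $\phi(\delta_n,\cdot)$ is continuous and unbounded on $(0,1)$. So we can choose $\lambda\in[0,\delta_n]$ for which the phase equals a fixed element of $S(u_i(t_*+))$. By Remark 2, for large $n$ the energy $E^\lambda$ belongs to our set. It tends to $E$ as $n\to\infty$. ∎

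*Remark 3.* For MMS the restriction $d\ge2$ is necessary. If $d=1$, then $\Phi_t$ is increasing, so each orbit converges monotonically to the nearest critical point downhill. The MMS and GF rules then coincide.

## Appendix A. Gradient flow vs. discrete rules for a fixed energy

**Proposition A.1.** *For every $E\in\mathscr E_{\rm GF}$ there is $\tau_0(E)>0$ with the following property. If $\tau<\tau_0(E)$ and $x_0$ is a well, then the MMS and BDF2 evolutions follow the GF itinerary for all small $\delta$.*

*Proof.* Fix a terminal fold, put $W=E_{t_*}$, and let $x$ be the well reached by the gradient flow from it. By Corollary 3.6, it suffices to show that $S(x)=\mathbb T$ for small $\tau$. Suppose instead that, along a sequence $\tau\to0$, some orbit on the exit curve has positions $(u_j)$ not converging to $x$.

These positions are uniformly bounded, since $W(u_j)\le W(x_*)$. The quotients $V_j=(u_j-u_{j-1})/\tau$ satisfy
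$$V_j=-\nabla W(u_j)\quad\text{(MMS)},\qquad V_j=-\frac23\sum_{i\ge0}3^{-i}\nabla W(u_{j-i})\quad\text{(BDF2)}.$$
Hence they are uniformly bounded, and $V_j=-\nabla W(u_j)+O(\tau)$. The Lyapunov function along the orbit is $W(u_j)+O(\tau)$.

Let $B$ be a closed ball around $x_*$ containing no other critical point. Shift the index so that $u_0$ is the first position outside $B$. Along a subsequence, the affine interpolants with time step $\tau$ converge locally uniformly to a gradient flow trajectory. This trajectory lies in $B$ for negative times and on $\partial B$ at time $0$. It is therefore the trajectory leaving $x_*$, and it converges to $x$.

Choose a small ball around $x$ with no other critical point, and an annulus inside it, centered at $x$, on which $W\ge W(x)+\varepsilon$ for some $\varepsilon>0$. For small $\tau$, the orbit reaches the region enclosed by the annulus with Lyapunov value below $W(x)+\varepsilon$. Its steps have length $O(\tau)$, so it cannot cross the annulus afterwards. It thus converges to $x$, a contradiction. ∎

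## References

[1] V. Agostiniani and R. Rossi, *Singular vanishing-viscosity limits of gradient flows: the finite-dimensional case*, J. Differential Equations 263 (2017), 7815–7855.

[2] V. Agostiniani, R. Rossi and G. Savaré, *On the transversality conditions and their genericity*, Rend. Circ. Mat. Palermo 64 (2015), 101–116.

[3] V. Agostiniani, R. Rossi and G. Savaré, *Singularly perturbed gradient flows and evolution of critical points in infinite dimensions*, arXiv:2603.17458 (2026).

[4] S. Almi, M. Fornasier, J. Klemenc and A. Scagliotti, *Balanced quasistatic evolutions of critical points in metric spaces*, arXiv:2506.09812 (2025).

[5] M. Artina, F. Cagnetti, M. Fornasier and F. Solombrino, *Linearly constrained evolutions of critical points and an application to cohesive fractures*, Math. Models Methods Appl. Sci. 27 (2017), 231–290.

[6] R. Breban, H. E. Nusse and E. Ott, *Scaling properties of saddle-node bifurcations on fractal basin boundaries*, Phys. Rev. E 68 (2003), 066213.

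[7] J. Cerf, *La stratification naturelle des espaces de fonctions différentiables réelles et le théorème de la pseudo-isotopie*, Publ. Math. IHÉS 39 (1970), 5–173.

[8] L. J. Díaz, J. Rocha and M. Viana, *Strange attractors in saddle-node cycles: prevalence and globality*, Invent. Math. 125 (1996), 37–74.

[9] A. Douady, *Does a Julia set depend continuously on the polynomial?*, Proc. Sympos. Appl. Math. 49 (1994), 91–138.

[10] B. Fiedler and J. Scheurle, *Discretization of homoclinic orbits, rapid forcing and "invisible" chaos*, Mem. Amer. Math. Soc. 119 (1996), no. 570.

[11] A. Kriegl and P. W. Michor, *The Convenient Setting of Global Analysis*, Amer. Math. Soc., 1997.

[12] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, 1974.

[13] A. I. Neishtadt, *Probability phenomena due to separatrix crossing*, Chaos 1 (1991), 42–48.

[14] S. Newhouse, J. Palis and F. Takens, *Bifurcations and stability of families of diffeomorphisms*, Publ. Math. IHÉS 57 (1983), 5–71.

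[15] G. Scilla and F. Solombrino, *Multiscale analysis of singularly perturbed finite dimensional gradient flows: the minimizing movement approach*, Nonlinearity 31 (2018), 5036.

[16] L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev and L. O. Chua, *Methods of Qualitative Theory in Nonlinear Dynamics, Part I*, World Scientific, 1998.

[17] J. M. T. Thompson and M. S. Soliman, *Indeterminate jumps to resonance from a tangled saddle-node bifurcation*, Proc. Roy. Soc. London Ser. A 432 (1991), 101–111.

[18] C. Zanini, *Singular perturbations of finite dimensional gradient flows*, Discrete Contin. Dyn. Syst. 18 (2007), 657–675.
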